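\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\algo}{\textsl{JointRace}}
\newcommand{\jexp}{\textsl{JointExp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}

\title{Differentially Private Selection with Local Scores\\ in One Optimization Call}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many private analyses must choose $m$ related values at once, each from $n$ options. The exponential mechanism does so without dividing the privacy budget, but it has to sample from a graphical model. This is easy on chains and trees and can be hard on other graphs, even when finding the best output is easy. We show that the sampling can be avoided. Suppose that the utility is a sum of scores that each involve at most $d$ of the values, and that one person changes the sum by at most $\Delta$ at every assignment. Adding Gumbel noise to each option and calling a non-private maximizer once is then $\eps$-differentially private with error $O(d^2\Delta\, m\log(n)/\eps)$. Nothing is assumed about the graph, the number of scores, or their individual sensitivities. For constant $d$ this error is optimal, and it improves previous perturbation bounds by a factor of up to $m$. The algorithm also satisfies the exponential mechanism's instance-dependent accuracy guarantee for every product prior. Finally, we show that the factor $d^2$ is the true price of one call: every noise distribution on the options loses a factor of $\Omega(\min\{d^2,m\})$.
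\end{abstract}

\section{Introduction}
A published statistic is often a collection of values that have to fit together. As a toy example, consider a hospital that wants to release a growth chart. The chart lists several height quantiles for each age, and its entries should increase with both the quantile and the age. Each entry interacts with only a few others, but together these interactions form a grid.

Differential privacy~\cite{DMNS06} has a standard tool for such problems. The exponential mechanism~\cite{MT07} takes a utility function of sensitivity $\Delta$ and selects $m$ values, each from $n$ options, with utility within $O(\Delta\, m\log(n)/\eps)$ of the maximum. Its output space has size $n^m$, so the difficulty lies in running it. Gillenwater, Joseph, and Kulesza~\cite{GJK21} overcame this difficulty for quantiles. Their algorithm \jexp\ uses a sum of $m+1$ scores along a chain. Although each score depends on the data, the whole sum has sensitivity $2$, and the chain permits sampling by dynamic programming. They closed by proposing the study of other low-sensitivity sums of local scores, and pointed to chains and trees as the tractable cases.

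On general graphs, sampling meets a known barrier. Pairwise scores that reward agreement can be maximized by a minimum cut, but sampling from the corresponding distributions is as hard as approximately counting independent sets in bipartite graphs~\cite{GJ07}. We can instead fix the values one at a time with budget $\eps/m$ each, which gives error $O(\Delta\, m^2\log(n)/\eps)$. We can also perturb the utility and maximize it. Existing analyses of that approach charge for every variable or every affected score, and so may lose the same factor of $m$ (Section~\ref{sec:related}).

In this work, we show that for local scores the loss is an artifact of those analyses. A bound on the sensitivity of the \emph{sum} is enough to make a single perturbed maximization private, with a noise scale that does not depend on $m$ or $n$. The benefit of a joint mechanism is therefore available on any graph where the non-private problem, with unary terms added, can be solved.

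\subsection{Contributions}
\begin{enumerate}
\item We prove that a one-call algorithm, which we call \algo, is $\eps$-differentially private at noise scale $\pi^2d^2\Delta/(2\eps)$ for every sum of scores on at most $d$ variables each (Section~\ref{sec:local}). We extend the analysis to sorted outputs, rankings, fixed-size subsets, and tree-structured constraints when the sensitivity is bounded only on feasible outputs (Section~\ref{sec:constraints}).
\item We prove that \algo\ satisfies the exponential-moment inequality behind the usual accuracy guarantees of the exponential mechanism (Section~\ref{sec:upper}). In particular, its error is at most $\pi^2d^2\Delta(m\ln n+\ln(1/\beta))/\eps$ with probability $1-\beta$. This is within a factor of $5d^2$ of the exponential mechanism's bound on $[n]^m$.
\item We prove a matching lower bound, for all $m$, $n$, and $d$, against every data-independent distribution of unary noise, however correlated (Section~\ref{sec:lower}).
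\item We obtain optimal private algorithms for pairwise supermodular utilities from one minimum cut, an extension of \jexp's approach to quantile tables, and an online learner that matches exponential weights up to a factor $O(d)$ (Section~\ref{sec:apps}).
\end{enumerate}

\subsection{Related Work}
\label{sec:related}
Later algorithms improve on \jexp\ for quantiles~\cite{KSS22,IBK25}, and bounded treewidth has been used for private synthetic data~\cite{GGK26}. Another route to an efficient exponential mechanism is to sample over a convex set~\cite{BST14} or a sketch of one~\cite{CSS26}. Our analysis needs neither bounded treewidth nor convexity.

The procedure that we study is not new. It is known in the graphical models literature as perturb-and-MAP~\cite{PY11}, where it serves as a substitute for sampling and gives bounds on partition functions~\cite{HJ12,BTGW17}. Our contribution is its privacy and accuracy analysis.

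Neel, Roth, and Wu~\cite{NRW19} proved pure privacy for perturbed optimization over classes with a separator set of size $m$, with error quadratic in $m$; see also~\cite{NRVW20}. Dalirrooyfard, Mitrovi\'c, and Nevmyvaka~\cite{DMN23} used noise on vertices to obtain optimal private minimum $s$-$t$ cuts. Chandra, Dinitz, Fan, and Zou~\cite{CDFZ24} formulated a general \emph{shifting mechanism}, which has since been applied to hypergraphs~\cite{WR27}. The privacy bound in our Lemma~\ref{lem:shift} is this shifting argument. In these graph applications a person affects one score, so the shift can be written down directly. We show that a small shift exists even if a person affects every score.

The size of the smallest shift is a real-valued version of \emph{fractional certificate complexity}, which is dual to fractional block sensitivity~\cite{A08,KT16}. Building on Nisan and Szegedy~\cite{NS94} and Kulkarni and Tal~\cite{KT16}, Anshu, Ben-David, and Kundu~\cite{ABK21} bounded this measure by $\frac{\pi^2}{4}$ times the squared degree for partial Boolean functions. Lemma~\ref{lem:local} adapts their argument to real values and large alphabets, with no dependence on the alphabet size. Our accuracy proof combines a calculation like the one behind the Poisson matching lemma~\cite{LA21} with a tensorization in the style of Maurey~\cite{M91}.

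\section{Preliminaries}
Two databases are \emph{neighbors}, written $X\sim X'$, if one is obtained from the other by replacing a single record.

\begin{definition}[\cite{DMNS06}]
An algorithm $\mathcal{A}$ with finitely many outputs is \emph{$\eps$-differentially private} ($\eps$-DP) if $\Pr[\mathcal{A}(X)=y]\le e^\eps\,\Pr[\mathcal{A}(X')=y]$ for all $X\sim X'$ and all $y$.
\end{definition}

An output assigns one of $n\ge2$ labels to each of $m$ variables, and must lie in a public nonempty set $\Y\subseteq[n]^m$. A utility function gives a real number $u(X,y)$ for every $y\in[n]^m$. The \emph{error} of $\hat y$ is $\max_{y\in\Y}u(X,y)-u(X,\hat y)$. We distinguish the sensitivity on all assignments from the sensitivity on feasible ones:
\[
\Delta=\sup_{X\sim X'}\max_{y\in[n]^m}|u(X,y)-u(X',y)|,\qquad
\Delta_\Y=\sup_{X\sim X'}\max_{y\in\Y}|u(X,y)-u(X',y)|.
\]
A \emph{prior} is a public product distribution $\mu=\mu_1\times\cdots\times\mu_m$ with full support on $[n]^m$. Our benchmark is the following guarantee.

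\begin{lemma}[\cite{MT07}]
\label{lem:em}
The exponential mechanism, which draws $\hat y\in[n]^m$ with probability proportional to $\mu(\hat y)\exp(\eps u(X,\hat y)/(2\Delta))$, is $\eps$-DP. For every nonempty $S\subseteq[n]^m$, with probability at least $1-\beta$,
\[
u(X,\hat y)\ge\min_{y\in S}u(X,y)-\frac{2\Delta}{\eps}\ln\frac{1}{\beta\mu(S)}.
\]
\end{lemma}

\begin{definition}
A function on a product of finite sets is \emph{$d$-local} if it is a sum of functions, called \emph{scores}, that each depend on at most $d$ coordinates. A utility $u$ is $d$-local if $u(X,\cdot)$ is $d$-local for every $X$.
\end{definition}

The sets of variables that the scores involve may themselves depend on the data. The difference of two $d$-local functions is $d$-local. The \emph{range} of a function is its maximum minus its minimum.

A \emph{solver} takes $X$ and a table $z\in\R^{m\times n}$ and returns an exact maximizer of $u(X,y)+\sum_i z_i(y_i)$ over $\Y$. We assume exact real arithmetic throughout. We will also use A.~A.~Markov's inequality for polynomials, rescaled to the unit interval.

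\begin{lemma}[see~\cite{BE95}]
\label{lem:markov}
If a real polynomial $G$ of degree at most $k$ maps $[0,1]$ into $[0,1]$, then $|G'(0)|\le k^2$.
\end{lemma}

\section{\algo}
\label{sec:algo}
Section~\ref{sec:initial} describes the algorithm and reduces its privacy to a linear program. Section~\ref{sec:local} bounds that program for local utilities, and Section~\ref{sec:constraints} treats utilities that have low sensitivity only on $\Y$. The algorithm is the same throughout; only its noise scale changes.

\subsection{Initial Analysis}
\label{sec:initial}
For one variable, the exponential mechanism can be sampled by a race between exponential random variables, one per label. \jexp\ uses such races for numerical stability. \algo\ holds one race for each variable and lets the solver reconcile the results.

\begin{algorithm}[ht]
\caption{Pseudocode for \algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} database $X$, prior $\mu$, noise scale $\lambda>0$
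\FOR{$i\in[m]$ and $a\in[n]$}
\STATE Draw an independent exponential arrival time $t_i(a)$ with rate $\mu_i(a)$
\STATE Set $z_i(a)=-\ln t_i(a)$
\ENDFOR
\STATE Output $\hat y=\arg\max_{y\in\Y}\big[u(X,y)+\lambda\sum_{i=1}^m z_i(y_i)\big]$
\end{algorithmic}
\end{algorithm}

The maximizer is almost surely unique. Write $P_f$ for its distribution when $u(X,\cdot)=f$; this distribution has full support on $\Y$. Suppose that $y^*$ wins under $f$ and that a change in the data adds $g$ to the utility. We ask how large a bonus the labels of $y^*$ need in order to keep winning.

\begin{definition}
A \emph{certificate} for $g$ at $y^*\in\Y$ is a vector $b\in\R_{\ge0}^m$ such that
\[
g(y)-g(y^*)\le\sum_{i:\,y_i\ne y_i^*}b_i\qquad\text{for all }y\in\Y.
\]
Its \emph{cost} is $\sum_i b_i$, and $C(g,y^*)$ denotes the least cost of a certificate.
\end{definition}

A certificate remains valid if $\Y$ shrinks. The next lemma says that certificates determine the worst-case privacy loss exactly.

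\begin{lemma}
\label{lem:shift}
For all $g$ and $y^*\in\Y$, we have $\displaystyle\sup_f\ \ln\frac{P_f(y^*)}{P_{f+g}(y^*)}=\frac{C(g,y^*)}{\lambda}$.
\end{lemma}
\begin{proof}[Proof of the upper bound (see Appendix~\ref{app:proofs} for the converse)]
Let $b$ be a certificate, and let $A$ be the set of tables $z$ for which $y^*$ is the unique winner under $f$. Translate $A$ by adding $b_i/\lambda$ to $z_i(y_i^*)$ for each $i$. If we also replace $f$ by $f+g$, the lead of $y^*$ over any $y\in\Y$ changes by
\[
g(y^*)-g(y)+\sum_{i:\,y_i\ne y_i^*}b_i\ \ge\ 0.
\]
Thus $y^*$ wins under $f+g$ on the translated set. Each $z_i(a)-\ln\mu_i(a)$ has the Gumbel density $\varphi(x)=\exp(-x-e^{-x})$, which satisfies $\varphi(x+s)\ge e^{-s}\varphi(x)$ for $s\ge0$. Hence $P_{f+g}(y^*)\ge e^{-\sum_i b_i/\lambda}P_f(y^*)$.
\end{proof}

Two certificates are immediate for $g=u(X',\cdot)-u(X,\cdot)$. The first sets every $b_i=2\Delta_\Y$ and costs $2m\Delta_\Y$. The second charges the range of each score of $g$ to each of that score's variables. These correspond to the analyses of~\cite{NRW19} and of~\cite{DMN23,CDFZ24,WR27}, respectively. Both can cost $\Omega(m\Delta)$ when $d=2$. For example, if $n\ge m$, then $\sum_{j\ge2}\ind[y_1=j]\,\ind[y_j=1]$ has range $1$, and so does each of its $m-1$ scores. In general all scores of $g$ may be nonzero at once, with $g$ small only because they cancel.

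\subsection{Locality Improvement}
\label{sec:local}
We now show that a cheap certificate always exists. The algorithm never has to find it. Both this proof and our lower bound use the polynomials
\begin{equation}
\label{eq:q}
q_r(s)=\tfrac12\Big(1-T_r\big(1-2s\sin^2\tfrac{\pi}{2r}\big)\Big),
\end{equation}
where $T_r$ is the Chebyshev polynomial defined by $T_r(\cos\theta)=\cos(r\theta)$. The polynomial $q_r$ has degree $r$ and satisfies $q_r(0)=0$ and $q_r(1)=1$. It takes values in $[0,1]$ whenever $0\le s\le 1/\sin^2\frac{\pi}{2r}$, and in particular whenever $0\le s\le(2r/\pi)^2$.

\begin{lemma}
\label{lem:local}
Let $g$ be a $d$-local function with range at most $R$ on a product of finite sets. At every point $y^*$, $g$ has a certificate of cost at most $\frac{\pi^2}{4}d^2R$ that is valid on the whole product.
\end{lemma}
\begin{proof}
By shifting and scaling, assume that $g$ takes values in $[0,1]$. By linear programming duality, the least cost of a certificate is
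\[
C=\max\Big\{\sum_{y\ne y^*}w_y\,\big(g(y)-g(y^*)\big)\ :\ w\ge0,\ \sum_{y:\,y_i\ne y_i^*}w_y\le1\text{ for all }i\Big\}.
\]
The feasible region is a bounded rational polytope, so some optimal $w$ is rational. Let $L$ be any common denominator of its entries, and form a list $y^1,\dots,y^M$ in which each $y$ appears $Lw_y$ times. Then
\begin{equation}
\label{eq:list}
LC=\sum_{j=1}^M\big(g(y^j)-g(y^*)\big),
\end{equation}
and at most $L$ entries of the list differ from $y^*$ in any given coordinate.

We will merge any subset of the list into one random assignment, using probabilities of low degree. Let $r=\lceil\pi\sqrt L/2\rceil$, so that $q_r$ maps $[0,L]$ into $[0,1]$. Let $\psi(s)=q_r(s)/s$, which is a polynomial of degree $r-1$. For $\xi\in\{0,1\}^M$, define $s_i(\xi)=\sum_{j:\,y^j_i\ne y^*_i}\xi_j\in\{0,\dots,L\}$ and
\[
p_{i,a}(\xi)=
\begin{cases}
\psi(s_i(\xi))\sum_{j:\,y_i^j=a}\xi_j&\text{if }a\ne y_i^*,\\[2pt]
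1-q_r(s_i(\xi))&\text{if }a=y_i^*.
\end{cases}
\]
For each $i$, these numbers are nonnegative and sum to $1$ over $a$. Each is a polynomial in $\xi$ of degree at most $r$.

Let $H(\xi)$ be the expectation of $g(y)$ when the coordinates $y_i$ are drawn independently from $p_{i,\cdot}(\xi)$. Then $H(\xi)\in[0,1]$. The expectation of a single score is a linear combination of products of at most $d$ of the $p_{i,a}$, so $H$ has degree at most $dr$. Since $q_r(0)=0$ and $q_r(1)=1$, the random assignment equals $y^*$ when $\xi=0$ and equals $y^j$ when $\xi$ is the unit vector $e_j$. Thus $H(0)=g(y^*)$ and $H(e_j)=g(y^j)$.

Finally, let $G(x)$ be the expectation of $H(\xi)$ when the bits $\xi_j$ are independent with mean $x$. This is a polynomial of degree at most $dr$ that maps $[0,1]$ into $[0,1]$. By Equation~\ref{eq:list},
\[
G'(0)=\sum_{j=1}^M\big(H(e_j)-H(0)\big)=LC.
\]
Lemma~\ref{lem:markov} now gives $C\le d^2\lceil\pi\sqrt L/2\rceil^2/L$. Letting $L\to\infty$ through common denominators finishes the proof.
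\end{proof}

\subsection{Constraint Improvement}
\label{sec:constraints}
Lemma~\ref{lem:local} applies to every $\Y$, but it uses $\Delta$ and not $\Delta_\Y$. The distinction matters for \jexp, whose utility is defined on sorted outputs. We cannot replace $\Delta$ by $\Delta_\Y$ in general: on $\Y=\{0,e_1,\dots,e_m\}\subseteq\{0,1\}^m$, the function $\sum_i y_i$ has range $1$, and every certificate at $0$ costs at least $m$. We give two conditions under which we can.

\begin{definition}
$\Y$ is \emph{$k$-decodable} if for every $y^*\in\Y$ there are finite sets $A_1,\dots,A_m$, a map $\Phi\colon\prod_iA_i\to\Y$, and a point $\omega^*$ with $\Phi(\omega^*)=y^*$ such that:
\begin{enumerate}
\item each coordinate of $\Phi(\omega)$ can be computed by adaptively reading at most $k$ coordinates of $\omega$;
\item each $y\in\Y$ equals $\Phi(\omega)$ for some $\omega$ that has $\omega_i=\omega_i^*$ whenever $y_i=y_i^*$.
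\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:decode}
If $\Y$ is $k$-decodable and $g$ is $d$-local with range at most $R$ on $\Y$, then $C(g,y^*)\le\frac{\pi^2}{4}k^2d^2R$ for all $y^*\in\Y$. The set of nondecreasing sequences is $\lceil\log_2(m+1)\rceil$-decodable. The set of all rearrangements of a fixed sequence is $4$-decodable.
\end{lemma}

Rearrangements include rankings, subsets of a given size, and partitions with given part sizes. The second condition covers the chains and trees suggested in~\cite{GJK21}.

\begin{lemma}
\label{lem:tree}
Fix a tree decomposition whose bags contain at most $w$ variables. Suppose that each constraint defining $\Y$ and each score of $g$ lies within a bag, and that $g$ has range at most $R$ on $\Y$. Then $C(g,y^*)\le wR$ for all $y^*\in\Y$.
\end{lemma}
\begin{proof}[Proof sketch for both lemmas (see Appendix~\ref{app:proofs} for full proofs)]
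For Lemma~\ref{lem:decode}, apply Lemma~\ref{lem:local} to $g\circ\Phi$. For Lemma~\ref{lem:tree}, use dynamic programming to write $\max_\Y g-g$ as a sum of nonnegative terms, one per bag, and charge each term's value at $y^*$ to the variables of its bag.
\end{proof}

\begin{theorem}
\label{thm:privacy}
Let $u$ be $d$-local. \algo\ makes one solver call, takes $O(mn)$ additional time, and is $\eps$-DP with $\lambda=\kappa/\eps$ for each of the following choices of $\kappa$:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
Setting & $\kappa$\\
\hline
any $\Y$ & $\min\{\frac{\pi^2}{2}d^2\Delta,\ 2m\Delta_\Y\}$\\
$\Y$ is the set of rearrangements of a sequence & $8\pi^2d^2\Delta_\Y$\\
$\Y$ is the set of nondecreasing sequences & $\frac{\pi^2}{2}d^2\lceil\log_2(m+1)\rceil^2\Delta_\Y$\\
scores and constraints fit a fixed tree of bags of size $\le w$ & $2w\Delta_\Y$\\
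\hline
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
For $X\sim X'$, the function $g=u(X',\cdot)-u(X,\cdot)$ is $d$-local. Its range is at most $2\Delta$ on $[n]^m$ and at most $2\Delta_\Y$ on $\Y$. The constant certificate and Lemmas~\ref{lem:local}, \ref{lem:decode}, and~\ref{lem:tree} give $C(g,y^*)\le\kappa$ for every $y^*\in\Y$. Now apply Lemma~\ref{lem:shift}.
\end{proof}

\section{Accuracy}
\label{sec:accuracy}

\subsection{Upper Bound}
\label{sec:upper}
If $\hat y$ is drawn from $[n]^m$ with probability $\mu(y)e^{v(y)}/Z$, then $\E[e^{-v(\hat y)}]=1/Z$. The accuracy guarantee in Lemma~\ref{lem:em} follows from this identity alone. \algo\ generally has a different output distribution, but we show that it satisfies the same relation as an inequality. This part of the analysis does not use locality.

\begin{lemma}
\label{lem:race}
Let $\rho\colon[n]^m\to[0,\infty)$ be not identically zero. With arrival times as in \algo\ and $t_i^{\min}=\min_a t_i(a)$, define
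\[
V=\max_{y\in[n]^m}\ \rho(y)\prod_{i=1}^m\sqrt{\frac{t_i^{\min}}{t_i(y_i)}}.
\]
Then $\E[1/V]\le1/\E_\mu[\rho]$.
\end{lemma}
\begin{proof}
First let $m=1$, and fix $s>0$. Suppose that label $a$ arrives at time $t$. Up to ties, $a$ is first and $V<s$ exactly when $\rho(a)<s$ and every other label $b$ arrives after time $t\max\{1,\rho(b)^2/s^2\}$. Therefore
\[
\Pr[V<s]=\sum_{a:\,\rho(a)<s}\mu(a)\int_0^\infty\exp\Big(-t\sum_{b\in[n]}\mu(b)\max\{1,\rho(b)^2/s^2\}\Big)\,dt
=\frac{s^2\,\mu(\rho<s)}{\E_\mu[\max\{s,\rho\}^2]}.
\]
Let $h(s)=\E_\mu[\max\{s,\rho\}]$. This function is continuous and piecewise linear, with $h'(s)=\mu(\rho<s)$ away from its breakpoints. By Jensen's inequality, the denominator above is at least $h(s)^2$. Hence
\[
\E[1/V]=\int_0^\infty\frac{\Pr[V<s]}{s^2}\,ds\le\int_0^\infty\frac{h'(s)}{h(s)^2}\,ds=\frac1{h(0)}=\frac{1}{\E_\mu[\rho]}.
\]

For $m>1$, let $V_a$ be the corresponding maximum for $\rho(a,\cdot)$ over variables $2,\dots,m$. Conditioning on those races and applying the case $m=1$ to the function $a\mapsto V_a$ gives $\E[1/V]\le\E\big[(\sum_a\mu_1(a)V_a)^{-1}\big]$. We may drop the labels with $\rho(a,\cdot)\equiv0$. The harmonic mean $(x_a)_a\mapsto(\sum_a\mu_1(a)/x_a)^{-1}$ is concave and increasing on positive vectors. Jensen's inequality with $x_a=1/V_a$, followed by induction, yields
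\[
\E[1/V]\le\Big(\sum_a\frac{\mu_1(a)}{\E[1/V_a]}\Big)^{-1}\le\Big(\sum_a\mu_1(a)\,\E_{\mu_2\times\cdots\times\mu_m}[\rho(a,\cdot)]\Big)^{-1}=\frac1{\E_\mu[\rho]}.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:accuracy}
For every utility, database, and prior, the output of \algo\ satisfies
\begin{equation}
\label{eq:moment}
\E\big[e^{-u(X,\hat y)/(2\lambda)}\big]\le\Big(\sum_{y\in\Y}\mu(y)\,e^{u(X,y)/(2\lambda)}\Big)^{-1}.
\end{equation}
Consequently, for every nonempty $S\subseteq\Y$, with probability at least $1-\beta$,
\[
u(X,\hat y)\ge\min_{y\in S}u(X,y)-2\lambda\ln\frac1{\beta\mu(S)}.
\]
In particular, if $u$ is $d$-local, $\mu$ is uniform, and $\lambda=\pi^2d^2\Delta/(2\eps)$, then \algo\ is $\eps$-DP and with probability at least $1-\beta$ has error at most
\[
\frac{\pi^2d^2\Delta}{\eps}\Big(m\ln n+\ln\frac1\beta\Big).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:race} with $\rho(y)=e^{u(X,y)/(2\lambda)}$ on $\Y$ and $\rho(y)=0$ elsewhere. The maximum defining $V$ is attained at $\hat y$, and each square root is at most $1$. So $\rho(\hat y)\ge V$, which proves Equation~\ref{eq:moment}. Restricting its sum to $S$ and applying Markov's inequality for random variables gives the second claim. For the last claim, let $S$ consist of one optimal output and use Theorem~\ref{thm:privacy}.
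\end{proof}

\subsection{Lower Bound}
\label{sec:lower}
Consider the utility in which each record is a $d$-local function from $[n]^m$ to $[0,1]$ and $u(X,\cdot)$ is the sum of the records. Take $\Y=[n]^m$, so that $\Delta=1$, and let $\eps\le1$. By Theorem~\ref{thm:privacy} and Jensen's inequality applied to Equation~\ref{eq:moment}, \algo\ has expected error $O(\min\{d^2,m\}\,m\ln(n)/\eps)$.

A standard packing argument shows that every $\eps$-DP algorithm needs expected error $\Omega(m\ln(n)/\eps)$. Draw $y^\circ$ uniformly, and for each $i$ include $t=\max\{1,\lfloor\ln(n)/\eps\rfloor\}$ copies of the record $\ind[y_i=y_i^\circ]$. Changing $y_i^\circ$ changes $t$ records, so the algorithm recovers $y_i^\circ$ with probability at most $e^{\eps t}/(e^{\eps t}+n-1)\le3/4$. Its expected error is therefore at least $mt/4$.

This leaves the factor $\min\{d^2,m\}$, and we show that no choice of noise removes it. For a distribution $\nu$ on $\R^{m\times n}$, let $M_\nu$ draw $z\sim\nu$ and return a maximizer of $u(X,y)+\sum_iz_i(y_i)$. The distribution may depend on $m$, $n$, $d$, and $\eps$, but not on $X$.

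\begin{theorem}
\label{thm:lower}
There is a universal constant $c>0$ such that the following holds for all $m,d\ge1$, $n\ge2$, and $0<\eps\le1$. If $M_\nu$ is $\eps$-DP for the utility above, then on some database its expected error is at least
\[
c\cdot\min\{d^2,m\}\cdot\frac{m\ln n}{\eps}.
\]
\end{theorem}
\begin{proof}[Proof sketch (see Appendix~\ref{app:proofs} for the full proof)]
Using $q_d$, a single record can reward a change to any one of $D=\Theta(\min\{d^2,m\})$ variables. Privacy then forces all $D$ variables to have winning margins of at least $1$ with probability $e^{-\eps}$, for every $1$-local utility. When the utilities of the labels are random with scale $D/(4\eps)$, margins this large are too rare unless the noise often decides the winner by itself. Each time it does, the algorithm loses $\Omega(D\ln(n)/\eps)$ on average.
\end{proof}

\section{Applications}
\label{sec:apps}

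\subsection{Supermodular Scores on Any Graph}
A pairwise score $f$ is \emph{supermodular} if $f(a,b)+f(a',b')\ge f(a,b')+f(a',b)$ whenever $a\le a'$ and $b\le b'$. A sum of such scores and arbitrary unary terms, subject to any constraints of the form $y_i\le y_j$, can be maximized by one minimum cut in a graph with $O(mn)$ vertices~\cite{I03,SF06}. Theorem~\ref{thm:accuracy} therefore gives the following.

\begin{corollary}
\label{cor:cut}
Suppose that $u(X,\cdot)$ is always an explicitly given sum of unary and pairwise supermodular scores. Then one minimum cut yields an $\eps$-DP output with error at most $4\pi^2\Delta(m\ln n+\ln(1/\beta))/\eps$ with probability at least $1-\beta$.
\end{corollary}

The packing argument of Section~\ref{sec:lower} uses only unary scores, so the dependence on $m$, $n$, and $\eps$ is optimal for $\eps\le1$. This class contains the models of~\cite{GJ07} for which sampling is believed to be intractable.

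\subsection{Quantile Tables}
We return to the growth chart. There are $G$ ordered groups $X_1,\dots,X_G$ of public sizes, and neighbors differ in one value within one group. We want $m$ quantiles $y_{h,1}\le\dots\le y_{h,m}$ for each group $h$, chosen from a public grid of $n$ points, with $y_{h,j}\le y_{h+1,j}$. The \jexp\ utility for one group is
\[
u_Q(X_h,y_h)=-\sum_{j=1}^{m+1}\big|r_h(y_{h,j})-r_h(y_{h,j-1})-n_{h,j}\big|.
\]
Here $r_h(v)$ counts the points of $X_h$ below $v$, $n_{h,j}$ is the public target size of bin $j$, $y_{h,0}=-\infty$, and $y_{h,m+1}=\infty$. On a sorted row, a swap changes at most two bin counts by one each, so the sensitivity is $2$~\cite{GJK21}.

\begin{corollary}
For the utility $\sum_hu_Q(X_h,y_h)$, one minimum cut yields an $\eps$-DP table that is monotone in both directions and has error at most $16(Gm\ln n+\ln(1/\beta))/\eps$ with probability at least $1-\beta$.
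\end{corollary}
\begin{proof}
A swap changes the utility by a chain of scores on one row, with range at most $4$ on sorted rows. Lemma~\ref{lem:tree} with $w=2$ gives a certificate of cost $8$, which remains valid under the constraints between rows. So $\lambda=8/\eps$ suffices by Lemma~\ref{lem:shift}, and Theorem~\ref{thm:accuracy} bounds the error. Each pairwise score is a concave function of the difference of two nondecreasing functions, and is therefore supermodular.
\end{proof}

\subsection{Online Learning}
Stability of a perturbed maximizer also implies low regret~\cite{KV05,AJLMT19}. General oracle-efficient bounds pay a power of the size of a separator set~\cite{SKS16}, which here is at least $m$. For local rewards we instead match the $O(\sqrt{Nm\ln n})$ regret of exponential weights up to a factor $O(d)$.

\begin{corollary}
Let $g_1,\dots,g_N\colon[n]^m\to[0,1]$ be $d$-local rewards chosen by an oblivious adversary. One solver call per round suffices for expected regret at most $\pi d\sqrt{Nm\ln n}$ against the best $y\in\Y$.
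\end{corollary}
\begin{proof}
Draw $z$ once with the uniform prior, and let $y^t$ maximize $\sum_{s<t}g_s(y)+\lambda\sum_iz_i(y_i)$. Play $y^t$ in round $t$. The be-the-leader inequality~\cite{KV05} says that, for every $y\in\Y$,
\[
\sum_t\big(g_t(y)-g_t(y^{t+1})\big)\le\lambda\sum_i\big(z_i(y_i^1)-z_i(y_i)\big).
\]
The right side has expectation at most $\lambda m\ln n$, because $\E\ln(t_i(y_i)/t_i^{\min})=\ln n$. Let $K=\pi^2d^2/4$. Lemmas~\ref{lem:shift} and~\ref{lem:local}, applied to $-g_t$, give $\E g_t(y^t)\ge e^{-K/\lambda}\,\E g_t(y^{t+1})\ge\E g_t(y^{t+1})-K/\lambda$. The regret is thus at most $\lambda m\ln n+NK/\lambda$. Set $\lambda=\sqrt{NK/(m\ln n)}$.
\end{proof}

\section{Future Directions}
We showed that one perturbed maximization recovers the accuracy guarantee of the exponential mechanism for low-sensitivity sums of local scores, at a cost of $\Theta(\min\{d^2,m\})$. Our lower bound concerns one call with unary noise, and says nothing about algorithms that make many calls or perturb several variables together. Our privacy proof needs an exact solver, and it would be useful to know which relaxations and local search methods can take its place. Finally, we do not know whether the factor $\log^2m$ for sorted outputs with arbitrary scores is necessary.

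\appendix
\section{Full Proofs}
\label{app:proofs}
We begin with the remaining direction of Lemma~\ref{lem:shift}. No other result depends on it.

\begin{proof}[Proof of Lemma~\ref{lem:shift}, lower bound]
Let $C=C(g,y^*)$ and $K_i=\max_a z_i(a)-\min_a z_i(a)$. If $y^*$ wins under the utility $Mg$ for a positive integer $M$, then $(\lambda K_i/M)_i$ is a certificate for $g$ at $y^*$. Hence $P_{Mg}(y^*)\le\Pr[\sum_iK_i\ge MC/\lambda]$.

Fix $\theta\in(0,1)$. The ratio of two independent exponential variables has a finite moment of order $\theta$, so $\E[e^{\theta K_i}]<\infty$. The $K_i$ are independent, and so $P_{Mg}(y^*)\le A_\theta\, e^{-\theta MC/\lambda}$ for some $A_\theta$ that does not depend on $M$. Therefore
\[
\frac1M\sum_{j=0}^{M-1}\ln\frac{P_{jg}(y^*)}{P_{(j+1)g}(y^*)}\ \ge\ \frac{\theta C}{\lambda}+\frac1M\ln\frac{P_0(y^*)}{A_\theta}.
\]
The supremum in the lemma is at least the left side. Let $M\to\infty$ and then $\theta\to1$.
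\end{proof}

Next, we prove the two lemmas on constraints.

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Each score of $g$, composed with $\Phi$, is computed by a decision tree of depth at most $kd$. Summing over the leaves of these trees shows that $g\circ\Phi$ is $kd$-local. Since $\Phi$ maps into $\Y$, the range of $g\circ\Phi$ on the whole product is at most $R$. Lemma~\ref{lem:local} gives a certificate $b$ for $g\circ\Phi$ at $\omega^*$ of cost at most $\frac{\pi^2}{4}k^2d^2R$. For $y\in\Y$, choose $\omega$ as in the second condition of decodability. Then
\[
g(y)-g(y^*)\le\sum_{i:\,\omega_i\ne\omega_i^*}b_i\le\sum_{i:\,y_i\ne y_i^*}b_i,
\]
so $b$ is also a certificate for $g$ at $y^*$.

\emph{Nondecreasing sequences.} We use a local monotonicity filter in the sense of~\cite{SS10}. Let $A_i=[n]$ and $\omega^*=y^*$, and arrange $[m]$ in a balanced binary search tree. Working down from the root, define $\Phi(\omega)_i$ by clamping $\omega_i$ between the values already assigned to the closest ancestors of $i$ on its left and right. Use $1$ or $n$ when such an ancestor is missing. The result is nondecreasing, and $\Phi$ fixes every nondecreasing sequence. Coordinate $i$ depends only on the at most $\lceil\log_2(m+1)\rceil$ nodes on its path from the root.

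\emph{Rearrangements.} Let $A_i=[m]^2$, write $\omega_i=(a_i,a_i')$, and set $\omega_i^*=(i,i)$. Define $\alpha(i)=a_i$ if $a_{a_i}=i$, and $\alpha(i)=i$ otherwise. Then $\alpha$ is an involution of $[m]$ that can be evaluated with two reads. Define $\alpha'$ from the $a_i'$ in the same way, and set $\Phi(\omega)_i=y^*_{\alpha(\alpha'(i))}$. This is a rearrangement of $y^*$, and each coordinate takes four reads.

Any $y\in\Y$ can be written as $y_i=y^*_{\sigma(i)}$ for a permutation $\sigma$ that fixes every position where $y$ and $y^*$ agree. Each cycle of $\sigma$ is a product of two reflections of that cycle. So $\sigma=\alpha\circ\alpha'$ for involutions that fix those positions too, and $\omega_i=(\alpha(i),\alpha'(i))$ satisfies the second condition.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Root the tree, and assign each score and constraint to one bag that contains its variables. Let $g_B$ be the sum of the scores assigned to bag $B$. For a labeling $y_B$ of $B$, let $V_B(y_B)$ be the largest total of the scores assigned to the subtree of $B$, over all extensions of $y_B$ that satisfy the constraints assigned to that subtree. Set $V_B(y_B)=-\infty$ if there is no such extension. Let $W_B(y_B)$ be the maximum of $V_B$ over labelings of $B$ that agree with $y_B$ on the variables shared with the parent. At the root, $W_B$ is the constant $\max_\Y g$.

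For $y\in\Y$, these quantities are finite. Subtrees of different children of $B$ share variables only through $B$, so
\[
V_B(y_B)=g_B(y_B)+\sum_{B'\text{ a child of }B}W_{B'}(y_{B'}).
\]
Define $c_B=W_B-V_B\ge0$. Summing the last display over all bags gives $\sum_Bc_B(y_B)=\max_\Y g-g(y)$. Hence, for all $y\in\Y$,
\[
g(y)-g(y^*)=\sum_B\big(c_B(y_B^*)-c_B(y_B)\big)\le\sum_{B:\,y_B\ne y_B^*}c_B(y_B^*).
\]
Thus $b_i=\sum_{B\ni i}c_B(y^*_B)$ is a certificate. Its cost is at most $w\sum_Bc_B(y_B^*)\le wR$.
\end{proof}

Finally, we prove the lower bound.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $D=\min\{m,\lfloor1/\sin^2\frac{\pi}{2d}\rfloor\}$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have $D\ge\min\{m,d^2\}/5$. Set $B=D/(4\eps)$. Draw the entries of $w\in\R^{m\times n}$ independently from the exponential distribution with mean $B$, independently of $z\sim\nu$, and let $f_w(y)=\sum_iw_i(y_i)$. For each $w$, the function $f_w$ is the utility of a database $X_w$ consisting of sufficiently many scaled copies of $f_w$ and one zero record.

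Almost surely, each row of $w+z$ has a unique largest entry. Call its label the \emph{winner} of the row, and let $\Gamma_i$ be the gap between the two largest entries of row $i$. On $X_w$, the algorithm outputs the winners. Probabilities below are over both $w$ and $z$ unless we condition on $z$.

\paragraph{Privacy forces large gaps.} Fix $S\subseteq[m]$ with $|S|=D$. For each $y^*\in[n]^m$, use Equation~\ref{eq:q} to define
\[
g_{y^*}(y)=q_d\Big(\sum_{i\in S}\ind[y_i\ne y_i^*]\Big).
\]
This function is $d$-local with values in $[0,1]$. So $f_w+g_{y^*}$ is the utility of a neighbor of $X_w$.

Let $A_{y^*}$ be the event that $y^*$ maximizes $f_w(y)+g_{y^*}(y)+\sum_iz_i(y_i)$. Privacy gives $\Pr[A_{y^*}]\ge e^{-\eps}\,\Pr[y^*\text{ is the vector of winners}]$. Changing one coordinate of $y^*$ raises $g_{y^*}$ by $1$ if the coordinate is in $S$, and leaves it unchanged otherwise. So, almost surely, $A_{y^*}$ implies both that $y^*$ is the vector of winners and that $\Gamma_i\ge1$ for all $i\in S$. In particular, these events are disjoint up to null sets. Summing over $y^*$,
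\begin{equation}
\label{eq:gaps}
\Pr[\Gamma_i\ge1\text{ for all }i\in S]\ge e^{-\eps}.
\end{equation}

\paragraph{Large gaps force the noise to decide.} Condition on $z$. Let $a_i$ be the smallest label that maximizes $z_i$, and let $M_{i,a}=\max_{b\ne a}(w_i(b)+z_i(b))$. Let $F_i$ be the event that $z_i(a_i)>M_{i,a_i}$, and let $p_i=\Pr[F_i\mid z]$. On $F_i$, label $a_i$ wins whatever the value of $w_i(a_i)$. For $a\ne a_i$, we always have $z_i(a)\le M_{i,a}$. The events ``$a$ wins and $z_i(a)\le M_{i,a}$'' for $a\in[n]$ therefore partition the complement of $F_i$.

Conditioned on any one of these events, $\Gamma_i=w_i(a)-(M_{i,a}-z_i(a))$ is exponential with mean $B$, by memorylessness. Writing $\theta=1-e^{-1/B}$, we get $\Pr[\Gamma_i<1\mid z]\ge\theta(1-p_i)$. The rows are independent given $z$. With $x=\frac1D\sum_{i\in S}(1-p_i)\in[0,1]$, the AM--GM inequality and then convexity in $x$ give
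\[
\Pr[\Gamma_i\ge1\text{ for all }i\in S\mid z]\le(1-\theta x)^D\le1-x\big(1-(1-\theta)^D\big)=1-x(1-e^{-4\eps}).
\]
Combining this with Equation~\ref{eq:gaps} and $\eps\le1$,
\[
\E[x]\le\frac{1-e^{-\eps}}{1-e^{-4\eps}}=\frac1{1+e^{-\eps}+e^{-2\eps}+e^{-3\eps}}\le\frac23.
\]
This holds for every $S$ of size $D$. Averaging over $S$ gives $\sum_{i=1}^m\Pr[F_i]\ge m/3$.

\paragraph{Such decisions are costly.} Let $U_i=\max_{a\ne a_i}w_i(a)$. Then
\[
\Pr\big[U_i<\tfrac B8\ln n\big]=(1-n^{-1/8})^{n-1}\le\tfrac16.
\]
The inequality can be checked directly for $n\in\{2,3\}$, and for $n\ge4$ the middle term is at most $\exp(-(n-1)n^{-1/8})\le e^{-2}$. Given $z$, the variable $w_i(a_i)$ is independent of the pair $(F_i,U_i)$. It is at most $\frac B{16}\ln n$ with probability $1-n^{-1/16}\ge1-2^{-1/16}$.

If $F_i$ holds, $U_i\ge\frac B8\ln n$, and $w_i(a_i)\le\frac B{16}\ln n$, then row $i$ contributes at least $\frac B{16}\ln n$ to the error on $X_w$. Every row's contribution is nonnegative, so the expected error is at least
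\[
\sum_{i=1}^m\Big(\Pr[F_i]-\frac16\Big)\big(1-2^{-1/16}\big)\frac{B\ln n}{16}\ \ge\ \frac{1-2^{-1/16}}{384}\cdot\frac{Dm\ln n}{\eps}.
\]
Some fixed $w$ attains at least this average, which proves the theorem.
\end{proof}

\end{document}
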